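\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Deg}{\mathcal{D}}
\newcommand{\Lift}{\mathsf{L}}
\newcommand{\Cp}{\mathsf{C}}
\newcommand{\sz}{\mathfrak{s}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
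\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\pair}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\tpair}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\mn}[1]{[\![#1]\!]}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}

\title{Nondegenerate Noise Restores Existence in Barber's Paradox of Thermoelastic Contact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical thermal law for an elastic body in unilateral contact has two states: perfect thermal contact on the contact set and perfect insulation off it. Barber found that this law can be incompatible with the Signorini conditions, and the usual remedy is to change the law. We show that it can be kept when the system is driven by noise. A stochastic heat equation in dimension $d\geq2$ is coupled with a quasistatic variational--hemivariational inequality. We assume the usual smallness condition, a Lipschitz normal-compliance law and a Lipschitz normal on the contact boundary. The rigid foundation is either isothermal or a conductor without heat capacity. The noise may be multiplicative and arbitrarily weak, but it must excite every normal displacement of the contact boundary. Then the two-state problem, with perfect contact imposed at almost every time, has a global martingale solution. For autonomous dissipative data, with a constant load and no frictional heating, it has a stationary one. For a heated disc in an isothermal ring we prove, without assuming symmetry of the solution, that the noiseless problem has no local solution and no steady state. In this example the noisy solutions converge to a state of imperfect contact as the noise vanishes. Uniqueness for the noisy problem is not addressed.
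\end{abstract}

\noindent\textbf{Keywords:} stochastic differential variational--hemivariational inequality; thermoelastic contact; Barber's paradox; regularization by noise; strict complementarity.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 60H15, 60H50, 49J40, 74M15, 74F05.

\section{Introduction}

When a heated elastic body rests against a rigid foundation, its temperature evolves by diffusion, while its displacement adjusts almost at once to the thermal strain. The resulting system is a differential variational inequality in the sense of Pang and Stewart \cite{PS}. Song, Zhang and Huang \cite{SZH} recently developed a stochastic Hilbert-space theory of such systems and applied it to thermoelastic contact. Their model has the form
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
&dx=[\Delta x+f(t,x,u)]\,dt+g(t,x,u)\,dW\quad\text{in }D,\qquad x(0)=x_0,\\
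&u(t)=U\bigl(\lambda(t)+Bx(t)\bigr).
\end{aligned}
\right.
\end{equation}
Here $x$ is the temperature, $\lambda$ and $Bx$ are the applied and thermal loads, and $U$ is the solution map of a variational--hemivariational inequality with a nonpenetration constraint on a boundary part $\Gamma_C$. In \cite{SZH} the thermal boundary conditions are fixed, and $u$ acts on the heat equation through Lipschitz bulk terms. The authors present this as a reduced version of the models in \cite{Barber76,JK}, and they point out that a nonlinear boundary heat flux is beyond their framework.

In the unreduced problem the feedback passes through the interface, because heat is exchanged only where the bodies touch. Let $w\geq0$ be the gap, $p\geq0$ the contact pressure, $q=-\partial_\nu x$ the outgoing heat flux, and $y$ the surface temperature of the foundation. The classical law on $\Gamma_C$ has two states:
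\begin{equation}\label{eq:two}
q=0\quad\text{where }w>0,\qquad\qquad x=y\quad\text{where }w=0.
\end{equation}
Barber \cite{Barber73,Barber78} discovered that steady problems with this law may have no solution. The mechanism is easy to describe. A warm body expands until it touches a cold foundation. If it stays in contact, it cools and must shrink away. If it separates, it warms and must return. Barber therefore added a third state of \emph{imperfect contact}, in which gap and pressure both vanish and the temperature may jump:
\begin{equation}\label{eq:three}
q=0\ \text{ where }w>0,\qquad x=y\ \text{ where }p>0,\qquad q\,(x-y)\geq0.
\end{equation}
The transitions between these states were analyzed by Comninou and Dundurs \cite{CD}. Another remedy is a contact resistance that varies continuously with the pressure or the gap. Existence theorems for modified laws were obtained by Duvaut \cite{Duvaut}, by Andrews, Shi, Shillor and Wright \cite{ASSW} in one dimension, and by Xu \cite{Xu} in several dimensions.

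The model \eqref{eq:system} suggests a different question. Imperfect contact requires gap and pressure to vanish together over a period of time, and such a balance should not survive random fluctuations. Is the third state still needed when noise is present? We prove that for nondegenerate noise it is not. We are not aware of an earlier existence theorem for \eqref{eq:two} with general data.

Noise is known to restore solvability of many equations with a discontinuous drift; see \cite{Ver} in finite dimensions and \cite{GP,DFPR} for evolution equations. In those works the irregular drift is a lower-order perturbation. In \eqref{eq:two} it is the boundary condition of the principal operator that depends discontinuously on the state, through a contact set of unknown regularity. A boundary flux does not lie in the range of an $L^2(D)$-valued noise, so Girsanov's theorem cannot remove it, and we have no comparison between the law of the state and a Gaussian measure.

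Our starting point is an idea from sensitivity analysis. For the obstacle problem, differentiability of the solution map is tied to strict complementarity and to the continuity, in the sense of capacity, of the contact set; see Mignot \cite{Mignot} and Rauls and Wachsmuth \cite{RW}. Lipschitz maps between separable Hilbert spaces are G\^ateaux differentiable outside a Gaussian null set \cite{Phelps}, so this controls a prescribed Gaussian load. It does not control a load that is steered by the contact itself, and in Barber's paradox the feedback steers the load exactly onto the exceptional set. We show that this set is a countable union of closed pieces, each of which misses an open cone at each of its points. We then show that no boundary condition of finite energy can change the increments of the temperature at order $\sqrt h$, in mean square over time. Hence the noise drives the load into the cones faster than the heat flux can respond. Freezing the diffusion over one step follows Fournier and Printems \cite{FP}. Passing to the limit by showing that no time is spent at the discontinuities is a familiar strategy in finite dimensions \cite{KL}.

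The results are the following. Items (i)--(iii) are proved under Assumptions~\ref{ass:mech}, \ref{ass:heat} and~\ref{ass:noise}. These require the smallness condition of \cite{SZH}, a Lipschitz normal and normal-compliance law, a foundation that is isothermal or has no heat capacity, and noise that excites every normal displacement of $\Gamma_C$.
\begin{enumerate}[label=(\roman*)]
\item Whatever the thermal condition on $\Gamma_C$, a finite-energy solution of \eqref{eq:system} has no imperfect contact at almost every time, almost surely (Theorem~\ref{thm:occupation}).
\item Problem \eqref{eq:system}--\eqref{eq:two} has a global martingale solution for every $x_0\in L^2(D)$ (Theorem~\ref{thm:main}). Slip-dependent friction and frictional heating proportional to the contact pressure are allowed. For a foundation of finite conductivity the energy identity holds.
\item For autonomous dissipative data, with a constant load and no frictional heating, there is a stationary solution (Theorem~\ref{thm:stationary}). For general data, the limit points of solutions as the noise vanishes satisfy a weak form of \eqref{eq:three} (Corollary~\ref{cor:limit}).
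\item The noise cannot be omitted. For a heated disc in a ring, the noiseless two-state problem has no solution on any time interval, even after a small smooth perturbation of the heat source, and the unperturbed problem has no steady state (Theorem~\ref{thm:disc}).
\end{enumerate}

Section~\ref{sec:prelim} recalls the tools we need. Section~\ref{sec:model} contains the assumptions and the solution concepts. Section~\ref{sec:main} proves (i)--(iii), Section~\ref{sec:disc} treats the disc, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $D\subset\R^d$, $d\geq2$, is a bounded Lipschitz domain and $\Gamma_C\subset\partial D$ is compact.

\subsection{Notations}

\begin{center}
\small
\begin{tabular}{@{}p{0.24\textwidth}p{0.68\textwidth}@{}}
\hline
Symbol & Meaning\\
\hline
$H$, $E$, $(\cdot,\cdot)$ & the spaces $L^2(D)$ and $H^1(D)$, and the $L^2$ inner product;\\
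$E_0$ & the functions in $E$ that vanish quasi-everywhere (q.e.) on $\Gamma_C$;\\
$L^\perp$ & the annihilator in $E^*$ of a subspace $L\subset E$;\\
$W$, $H_0$ & a $Q$-Wiener process in a separable Hilbert space $H_3$, with $Q$ of trace class, and the space $Q^{1/2}H_3$;\\
$\mathcal L$, $\mathcal L_2$ & bounded operators and Hilbert--Schmidt operators;\\
$\delta_h\phi(t)$ & the increment $\phi(t+h)-\phi(t)$;\\
$\mathcal T$ & the test space $C_c^\infty([0,\infty)\times\R^d)$.\\
\hline
\end{tabular}
\end{center}

\subsection{Capacity and sequences of subspaces}

The space $E$ is a regular Dirichlet space on $\overline D$, and we use the following facts from \cite[Chapter~2]{FOT}. Every element of $E$ has a quasi-continuous version, which we always choose. A convergent sequence in $E$ has a q.e.\ convergent subsequence. A nonnegative functional $m\in E^*$ is a finite measure on $\overline D$ that does not charge polar sets, and $\pair m\phi=\int\phi\,dm$. If also $m\in E_0^\perp$, then $m$ is carried by $\Gamma_C$. The lattice operations are continuous in $E$. By Rellich's theorem, $\phi\mapsto\abs\phi$ is also weakly sequentially continuous.

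Fix an orthonormal basis $(e_i)$ of $E$. We measure the size of a closed subspace $L\subset E$ by
\[
\sz(L)=\sum_{i\geq1}2^{-i}\bigl(1-\dist(e_i,L)^2\bigr).
\]
The hypotheses in (ii) and (iii) below are the two halves of Mosco convergence \cite{Mosco}.

\begin{lemma}\label{lem:size}
Let $L,L',L_n$ be closed subspaces of $E$.
\begin{enumerate}[label=(\roman*)]
\item If $L\subsetneq L'$, then $\sz(L)<\sz(L')$.
\item If $\dist(\phi,L_n)\to0$ for all $\phi\in L$, then $\liminf\sz(L_n)\geq\sz(L)$.
\item If all weak limit points of bounded sequences $\phi_n\in L_n$ lie in $L$, then $\limsup\sz(L_n)\leq\sz(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), some $e_i$ has a nonzero projection on $L'\ominus L$. In (ii) we have $\limsup\dist(e_i,L_n)\leq\dist(e_i,L)$. In (iii), weak lower semicontinuity of the norm gives $\liminf\dist(e_i,L_n)\geq\dist(e_i,L)$. Now sum over $i$.
\end{proof}

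We need two standard consequences of the Lipschitz regularity of $D$. The first is the boundary-layer estimate
\begin{equation}\label{eq:layer}
\int_{\{\dist(z,\partial D)<\eta\}}\phi^2\,dz\leq C\eta\norm\phi_E^2 .
\end{equation}
The second is a family of linear operators $J_\eta$, $\eta>0$, acting on distributions in $D$, with
\begin{equation}\label{eq:J}
\norm{J_\eta\phi}_H\leq C\norm\phi_H,\qquad
\norm{\phi-J_\eta\phi}_H\leq C\eta\norm\phi_E,\qquad
\norm{J_\eta\diver F}_H\leq C\eta^{-1}\norm F_{L^2}.
\end{equation}
To construct it, take a finite partition of unity $(\omega_i)$ on $\overline D$ and vectors $\xi_i$ such that the ball of radius $2\eta$ about $z+\eta\xi_i$ lies in $D$ whenever $z\in D\cap\operatorname{supp}\omega_i$ and $\eta<\eta_0$. Put $J_\eta\phi(z)=\sum_i\omega_i(z)\phi_\eta(z+\eta\xi_i)$, where $\phi_\eta$ is the mollification at scale $\eta$, and put $J_\eta=0$ for $\eta\geq\eta_0$. By \eqref{eq:J}, $J_\eta\to I$ strongly on $H$ as $\eta\to0$.

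\subsection{Time regularity and stochastic integration}\label{sec:tools}

For a Hilbert space $X$ and $0<s<1$, the squared norm of $H^s(0,T;X)$ is
\[
\norm\phi_{L^2(0,T;X)}^2+\int_0^Th^{-1-2s}\norm{\delta_h\phi}^2_{L^2(0,T-h;X)}\,dh .
\]
Composition with a Lipschitz map preserves bounded sets of these spaces. The embedding of $L^2(0,T;E)\cap H^s(0,T;H)$ in $L^2(0,T;H)$ is compact \cite[Theorem~2.1]{FG}. In $H^{1/3}(0,T;X)$, smooth compactly supported functions are dense. Multiplication by the indicator of an interval is bounded on this space and is the strong limit of multiplications by mollified indicators. Differentiation maps $H^{2/3}(0,T;E^*)$ boundedly into the dual of $H^{1/3}(0,T;E)$. For these facts see \cite[Chapter~1]{LM}. We denote the last duality by $\tpair\cdot\cdot$. It extends $\int_0^T\pair\cdot\cdot\,dt$.

We also use two results of stochastic analysis.
\begin{enumerate}[label=(S\arabic*)]
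\item Let $L\subset H\subset L^*$ be a Gelfand triple. Consider an equation whose drift is a bounded affine map $L\to L^*$, whose negative satisfies G\aa rding's inequality, plus a term that is Lipschitz on $H$. Suppose that the diffusion is Lipschitz on $H$ and that the data are adapted and square integrable. Then there is a unique solution in $L^2(\Omega\times(0,T);L)$. Every It\^o process in this class with square-integrable drift in $L^*$ and diffusion in $\mathcal L_2(H_0,H)$ is continuous in $H$, and It\^o's formula holds for its squared norm \cite[Theorems~4.2.4 and~4.2.5]{PR}.
\item Let $Q$-Wiener processes $W_n$ converge uniformly to $W$, and let $g_n\to g$ in $L^2(0,T;\mathcal L_2(H_0,X))$, both in probability. Suppose that each integrand is predictable for the filtration of its Wiener process. Then $\int_0^\cdot g_n\,dW_n\to\int_0^\cdot g\,dW$ in $L^2(0,T;X)$ in probability \cite[Lemma~2.1]{DGT}.
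\end{enumerate}

\section{The contact system and standing assumptions}\label{sec:model}

Let $\mathbb C$ be a bounded symmetric elasticity tensor, and put $a(u,v)=\int_D\mathbb C\varepsilon(u):\varepsilon(v)\,dz$.

\begin{assumption}\label{ass:mech}
The outward unit normal on $\Gamma_C$ extends to a Lipschitz field $\nu$ on $\overline D$ with $\abs\nu=1$ on $\Gamma_C$. Write $v_\nu=v\cdot\nu$ and $v_\tau=v-v_\nu\nu$. The displacement space $V$ is a closed subspace of $H^1(D;\R^d)$ on which $a(v,v)\geq m_a\norm v_V^2$. There is $\Lift\in\mathcal L(E,V)$ with $\Lift\phi=\phi\nu$ q.e.\ on $\Gamma_C$. The initial gap $g_c$ belongs to $E$.

The friction bound $k(z,r)\geq0$ and the normal-compliance law $j_\nu'(z,r)$ are measurable in $z\in\Gamma_C$, square integrable at $r=0$, and uniformly Lipschitz in $r$. Finally,
\begin{equation}\label{eq:small}
m_a>L_kC_\tau^2+m_jC_\nu^2 .
\end{equation}
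Here $L_k$ is the Lipschitz constant of $k$, the number $m_j\geq0$ satisfies $\partial_rj_\nu'\geq-m_j$, and $C_\tau,C_\nu$ are the norms of the tangential and normal traces from $V$ to $L^2(\Gamma_C)$.
\end{assumption}

For a body clamped on a boundary part $\Gamma_D$ at positive distance from $\Gamma_C$, one obtains $\Lift\phi$ by multiplying $\phi\nu$ by a cutoff. A fixed Tresca term can be included in $k$. The potential $j_\nu$ may be nonconvex, but we require more smoothness of it than \cite{SZH}, and our $k$ does not depend on $(t,\omega)$.

Let $K=\{v\in V:v_\nu\leq g_c\text{ q.e.\ on }\Gamma_C\}$. For a load $\ell\in V^*$, the equilibrium $u=U(\ell)\in K$ is defined by
\begin{equation}\label{eq:vhvi}
a(u,v-u)+\int_{\Gamma_C}\Bigl[k(\abs{u_\tau})(\abs{v_\tau}-\abs{u_\tau})+j_\nu'(u_\nu)(v_\nu-u_\nu)\Bigr]d\Gamma\geq\pair\ell{v-u}\quad\forall v\in K.
\end{equation}
Under \eqref{eq:small} this problem has a unique solution and $U:V^*\to V$ is Lipschitz; see \cite{MOS} and \cite[Theorem~4.2 and Proposition~4.3]{SZH}. Define the gap $w(\ell)\in E$, the contact set $A(\ell)$ and the pressure $p(\ell)\in E^*$ by
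\begin{gather*}
w(\ell)=g_c-u_\nu,\qquad A(\ell)=\{z\in\Gamma_C:w(\ell)(z)=0\},\\
\pair{p(\ell)}\phi=\pair\ell{\Lift\phi}-a(u,\Lift\phi)-\int_{\Gamma_C}j_\nu'(u_\nu)\phi\,d\Gamma .
\end{gather*}
The set $A(\ell)$ is defined up to a polar set. For $m\in E_0^\perp$, let $\gamma^*m\in V^*$ be the normal load $v\mapsto\pair m{v_\nu}$. Let $V_0$ consist of the $v\in V$ that vanish q.e.\ on $\Gamma_C$. In the frictionless case $k\equiv0$ we require only that $v_\nu$ vanishes there. Let $V_1$ be the $a$-orthogonal complement of $V_0$.

\begin{proposition}\label{prop:pressure}
Under Assumption~\ref{ass:mech}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item The maps $w$ and $p$ are Lipschitz, and $p(\ell)$ is a nonnegative measure carried by $A(\ell)$.
\item If $m\in E^*$ is a nonnegative measure carried by $A(\ell)$, then $p(\ell+\gamma^*m)=p(\ell)+m$.
\item Adding $a(v_0,\cdot)$ to $\ell$, with $v_0\in V_0$, changes neither $A(\ell)$ nor $p(\ell)$.
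\end{enumerate}
\end{proposition}

\begin{proof}
The Lipschitz property is inherited from $U$. If $w+\phi\geq0$ q.e.\ on $\Gamma_C$, then $v=u-\Lift\phi$ lies in $K$ and has the same tangential trace as $u$. Hence \eqref{eq:vhvi} gives $\pair p\phi\geq0$. The choices $\phi\geq0$, $\phi\in E_0$ and $\phi=\pm w$ prove (i). In (ii) we have $\pair m{v_\nu-u_\nu}\leq0$ for all $v\in K$, so $u$ is also the equilibrium for $\ell+\gamma^*m$. In (iii) the new equilibrium is $u+v_0$. In both cases the claim follows from the definitions of $A$ and $p$.
\end{proof}

To each load we attach two closed subspaces of $E$:
\[
E_w(\ell)=\{\phi:\phi=0\text{ q.e.\ on }A(\ell)\}\ \subset\
E_p(\ell)=\{\phi:\pair{p(\ell)}{\abs\phi}=0\}.
\]
They give a meaning to the phrases ``where $w=0$'' and ``where $p>0$''. The equality $E_w(\ell)=E_p(\ell)$ is strict complementarity in the sense of capacity. Imperfect contact can occur only for loads in the \emph{degenerate set}
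\[
\Deg=\{\ell\in V^*:E_w(\ell)\neq E_p(\ell)\}.
\]

\begin{assumption}\label{ass:heat}
The maps $f$ and $g$, from $[0,\infty)\times H\times V$ to $H$ and to $\mathcal L_2(H_0,H)$, are Borel, uniformly Lipschitz in $(x,u)$, and bounded at $(x,u)=(0,0)$. The thermal load is $\pair{Bx}v=\int_D\alpha_Tx\diver v\,dz$ with $\alpha_T\in L^\infty(D)$. The applied load is $\lambda(t)=\lambda_0(t)+GW(t)$, where $\lambda_0:[0,\infty)\to V^*$ is locally Lipschitz and $G\in\mathcal L(H_3,V^*)$. The surface temperature of the foundation is
\begin{equation}\label{eq:y}
y=\Res(q+\beta p),\qquad\beta\geq0,\quad\Res\in\mathcal L(E_0^\perp,E).
\end{equation}
Either $\Res=0$ (the \emph{isothermal case}), or $\pair m{\Res m}\geq c_\Res\norm m_{E^*}^2$ on $E_0^\perp$ with $c_\Res>0$ (the \emph{resistive case}).
\end{assumption}

The term $\beta p$ is the heat generated by a foundation sliding at a prescribed speed, as in \cite{Barber76}. The resistive case covers a foundation of finite conductivity and negligible heat capacity, which occupies a Lipschitz domain bordering $\Gamma_C$ and is held at temperature zero on a remote part of its boundary. Then $\Res$ is its Neumann-to-Dirichlet map, followed by an extension to $D$.

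\begin{assumption}\label{ass:noise}
Put $\Sigma(t,x,u)=G+Bg(t,x,u)\in\mathcal L_2(H_0,V^*)$. For every $(t,x,u)$, each $v\in V_1$ that is annihilated by the range of $\Sigma(t,x,u)$ satisfies $v_\nu=0$ q.e.\ on $\Gamma_C$.
\end{assumption}

This condition involves no lower bound. It is unchanged when $(g,G)$ is replaced by $(\sigma g,\sigma G)$ with any amplitude $\sigma>0$.

\begin{example}\label{ex:noise}
(a) Suppose that $GW$ is a Wiener process of body forces in $L^2(D;\R^d)$ with injective covariance, and that $g$ acts on an independent component of $W$. Then $\Sigma$ has dense range, so Assumption~\ref{ass:noise} holds for any geometry and any friction bound.

(b) Thermal noise alone can suffice. Let $G=0$ and $k\equiv0$, and let every $g(t,x,u)$ have dense range in $H$. Take a homogeneous isotropic body with $\alpha_T\neq0$. Suppose that it is clamped on a flat base with normal $e$, and that $\Gamma_C$ is a face parallel to the base. A field $v$ as in Assumption~\ref{ass:noise} solves the Lam\'e system and has $\diver v=0$, so it is harmonic. On the base, $v=0$ and therefore $\partial_e(v\cdot e)=\diver v=0$. Uniqueness for the Cauchy problem gives $v\cdot e=0$ in $D$, as required.
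\end{example}

We define solutions in two steps. The first leaves the thermal condition on $\Gamma_C$ free.

\begin{definition}\label{def:heat}
A \emph{heat process} consists of a stochastic basis with a $Q$-Wiener process $W$, an initial value $x_0\in L^2(\Omega,\mathcal F_0;H)$, and a predictable process $x$ with two properties. First, for all $T$,
\[
\E\bigl(\norm x_{L^\infty(0,T;H)}^2+\norm x_{L^2(0,T;E)}^2\bigr)<\infty .
\]
Second, put $\ell=\lambda+Bx$ and $u=U(\ell)$, and evaluate $f,g$ at $(t,x,u)$. Then the cumulative heat loss $Z(t)\in E^*$, defined by
\begin{equation}\label{eq:Z}
\pair{Z(t)}\phi=(x_0-x(t)+Y(t),\phi)-\int_0^t(\nabla x,\nabla\phi)\,ds,\qquad
Y(t)=\int_0^tf\,ds+\int_0^tg\,dW,
\end{equation}
belongs to $E_0^\perp$ for almost every $(t,\omega)$.
\end{definition}

Thus \eqref{eq:system} holds in $D$, and $\partial D\setminus\Gamma_C$ is insulated. Lemma~\ref{lem:increments} will show that, almost surely, $Z\in H^{2/3}(0,T;E^*)$ and $w=w(\ell)\in H^{1/3}(0,T;E)$. Hence the flux $q=\partial_tZ$ can be paired with $\psi w$ for $\psi\in\mathcal T$. Moreover $Z$ is continuous, so $x$ is weakly continuous in $H$. Since $Z(0)=x_0-x(0)\in H\cap E_0^\perp=\{0\}$, the initial value is attained.

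For $\psi\in\mathcal T$ put
\begin{align*}
\mathcal E(\psi)={}&\frac12(\psi(0)x_0,x_0)+\int_0^\infty(\psi x,g\,dW)\\
&+\int_0^\infty\!\!\int_D\Bigl[\frac12x^2\partial_t\psi-\nabla x\cdot\nabla(\psi x)+\psi xf+\frac12\psi\abs g^2\Bigr]dz\,dt,
\end{align*}
where $\abs g^2$ is the sum of the functions $(ge)^2$ over an orthonormal basis of $H_0$. Formally, It\^o's formula gives $\mathcal E(\psi)=\int\pair q{\psi x}dt$.

\begin{definition}\label{def:solution}
A heat process is a \emph{relaxed solution} if the following hold almost surely, with $w=w(\ell)$, $p=p(\ell)$ and $y$ given by \eqref{eq:y}.
\begin{enumerate}[label=(\alph*)]
\item $\tpair q{\psi w}=0$ for all $\psi\in\mathcal T$. In the resistive case we require the stronger property that $q\in L^2_{\rm loc}([0,\infty);E^*)$ and $q(t)\in E_w(\ell(t))^\perp$ for almost every $t$.
\item $x(t)-y(t)\in E_p(\ell(t))$ for almost every $t$.
\item $\mathcal E(\psi)\geq\int_0^\infty\pair q{\psi y}dt$ for each nonnegative $\psi\in\mathcal T$. In the isothermal case the right side is zero. In the resistive case we require this only for $\psi$ that depend on $t$ alone on $\overline D$.
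\end{enumerate}
A relaxed solution is a \emph{two-state solution} if, almost surely,
\begin{enumerate}[label=(\alph*$'$),start=2]
\item $x(t)-y(t)\in E_w(\ell(t))$ for almost every $t$.
\end{enumerate}
The same definitions apply on a bounded interval $[0,T]$, with test functions that vanish near $T$.
\end{definition}

Conditions (a)--(c) are a weak form of \eqref{eq:three}, while (a) and (b$'$) are the weak form of \eqref{eq:two}. The stochastic basis is part of the solution, so these are martingale solutions.

\section{Absence of imperfect contact and solvability of the two-state problem}\label{sec:main}

Assumptions~\ref{ass:mech} and~\ref{ass:heat} are in force throughout this section. We first describe the degenerate set, then show that a noisy heat process spends no time in it, and finally construct solutions.

\subsection{Geometry of the degenerate loads}

The first part of the next lemma is a form of Mignot's description of the tangent cone in a Dirichlet space \cite{Mignot}.

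\begin{lemma}\label{lem:ideal}
Fix $\ell\in V^*$ and write $w=w(\ell)$.
\begin{enumerate}[label=(\roman*)]
\item $E_w(\ell)$ is the closed span of $E_0$ and the functions $\phi^+\wedge w$, $\phi\in E$.
\item There is a nonnegative measure $m\in E^*$, carried by $A(\ell)$, such that $\pair m{\abs\phi}=0$ implies $\phi\in E_w(\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the convex cone of all $\phi\in E$ such that $\phi\leq cw$ q.e.\ on $\Gamma_C$ for some $c>0$. It contains $E_0$, the nonpositive functions, and $w$. Hence its polar cone $\mathcal C^\circ$ consists exactly of the nonnegative measures in $E^*$ carried by $A(\ell)$.

(i) The listed functions belong to $E_w(\ell)$. Conversely, let $0\leq\phi\in E_w(\ell)$. Every element of $\mathcal C^\circ$ vanishes on $\phi$. By the bipolar theorem, $\phi=\lim\phi_n$ with $\phi_n\leq c_nw$ on $\Gamma_C$. Then $\phi_n^+\to\phi$, and $\phi_n^+-c_n\bigl((\phi_n/c_n)^+\wedge w\bigr)\in E_0$. For general $\phi$, treat $\phi^+$ and $\phi^-$ separately.

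(ii) Let $(m_n)$ be dense in $\mathcal C^\circ$, and put $m=\sum_n2^{-n}m_n/(1+\norm{m_n})$. If $\pair m{\abs\phi}=0$, then every element of $\mathcal C^\circ$ vanishes on $\abs\phi$. Thus $\abs\phi\in\overline{\mathcal C}$. Passing to a q.e.\ convergent subsequence gives $\abs\phi\leq0$ q.e.\ on $A(\ell)$.
\end{proof}

\begin{proposition}\label{prop:cones}
The set $\Deg$ is a countable union of closed sets $\mathcal S\subset V^*$ with the following property. For every $\ell\in\mathcal S$ there are $m\in E_0^\perp$ and $\eta>0$ such that $\ell+\mathcal K_\ell$ is disjoint from $\mathcal S$, where $\mathcal K_\ell$ is the open cone
\[
\mathcal K_\ell=\bigl\{t(\gamma^*m+r)+a(v_0,\cdot):\ t>0,\ \norm r_{V^*}<\eta,\ v_0\in V_0\bigr\}.
\]
\end{proposition}

\begin{proof}
Let $\ell_n\to\ell$. Then $\phi^+\wedge w(\ell_n)\to\phi^+\wedge w(\ell)$ for every $\phi\in E$. Lemmas~\ref{lem:ideal}(i) and~\ref{lem:size}(ii) show that $\sz(E_w(\cdot))$ is lower semicontinuous. If $\phi_n\in E_p(\ell_n)$ converges weakly to $\phi$, then
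\[
\pair{p(\ell)}{\abs\phi}=\lim\pair{p(\ell_n)}{\abs{\phi_n}}=0 .
\]
So $\sz(E_p(\cdot))$ is upper semicontinuous by Lemma~\ref{lem:size}(iii). By Lemma~\ref{lem:size}(i), $\Deg$ is the union, over rational $s_1<s_2$, of the closed sets
\[
\mathcal S=\{\ell:\ \sz(E_w(\ell))\leq s_1,\ \sz(E_p(\ell))\geq s_2\}.
\]

Fix $\ell\in\mathcal S$ and take $m$ from Lemma~\ref{lem:ideal}(ii). Suppose that no $\eta$ has the stated property. By Proposition~\ref{prop:pressure}(iii), there are then $t_n>0$ and $r_n\to0$ with $\ell_n=\ell+t_n(\gamma^*m+r_n)\in\mathcal S$. Parts (i) and (ii) of the same proposition give
\[
\norm{p(\ell_n)-p(\ell)-t_nm}_{E^*}\leq Ct_n\norm{r_n}_{V^*}.
\]
Let $\phi_n\in E_p(\ell_n)$ be bounded. Testing with $\abs{\phi_n}$, using $p(\ell)\geq0$ and dividing by $t_n$, we obtain
\[
\pair m{\abs{\phi_n}}\leq C\norm{r_n}_{V^*}\norm{\phi_n}_E\longrightarrow0 .
\]
Every weak limit point $\phi$ therefore satisfies $\pair m{\abs\phi}=0$, and so it belongs to $E_w(\ell)$. Lemma~\ref{lem:size}(iii) now yields $s_2\leq\limsup\sz(E_p(\ell_n))\leq\sz(E_w(\ell))\leq s_1$, a contradiction.
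\end{proof}

\subsection{Increments and occupation times}

For fixed $T$ and $0<h<T$, let $\mn\cdot_X$ denote the norm of $L^2(\Omega\times(0,T-h);X)$. We write $g\,\delta_hW$ for the process $t\mapsto\int_t^{t+h}g(t)\,dW(s)$, in which the coefficient is frozen at time $t$.

\begin{lemma}\label{lem:increments}
For a heat process, put $N^2=\E\int_0^T(\norm x_E^2+\norm f_H^2+\norm g_{\mathcal L_2}^2)\,dt$. Then, with $C=C(D,T)$,
\begin{equation}\label{eq:incr}
\mn{\delta_hx}_H\leq CNh^{1/2},\qquad\mn{\delta_hZ}_{E^*}\leq CNh^{3/4},
\end{equation}
and
\begin{equation}\label{eq:littleo}
\mn{\delta_hx-g\,\delta_hW}_H=o(h^{1/2})\qquad\text{as }h\to0 .
\end{equation}
In particular, almost surely, $x$, $\ell$ and $w(\ell)$ are of class $H^{2/5}$ in time with values in $H$, $V^*$ and $E$, respectively, and $Z\in H^{2/3}(0,T;E^*)$.
\end{lemma}

\begin{proof}
Since $C_c^\infty(D)\subset E_0$, we have $\delta_hx-\delta_hY=\diver\int_t^{t+h}\nabla x\,ds$ as distributions in $D$. Split the left side by $I=(I-J_\eta)+J_\eta$. Then \eqref{eq:J} gives
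\begin{equation}\label{eq:split}
\mn{\delta_hx-\delta_hY}_H\leq C\eta\mn{\delta_hx}_E+\mn{(I-J_\eta)\delta_hY}_H+CNh/\eta .
\end{equation}
By the It\^o isometry, $\mn{\delta_hY}_H\leq CNh^{1/2}$. The choice $\eta=h^{1/2}$ proves the first bound in \eqref{eq:incr}.

Next take $\eta=Mh^{1/2}$ with $M$ fixed. Continuity of translations gives $\mn{\delta_hx}_E\to0$. By dominated convergence,
\[
\mn{(I-J_\eta)\delta_hY}_H^2\leq CN^2h^2+2h\,\E\int_0^T\norm{(I-J_\eta)g}_{\mathcal L_2}^2dt=o(h).
\]
Thus \eqref{eq:split} gives $\limsup_{h\to0}h^{-1/2}\mn{\delta_hx-\delta_hY}_H\leq CN/M$, and $M$ is arbitrary. Moreover,
\[
\mn{\delta_hY-g\,\delta_hW}_H^2\leq2N^2h^2+2\int_0^h\E\int_0^{T-h}\norm{g(t+s)-g(t)}_{\mathcal L_2}^2dt\,ds=o(h).
\]
This proves \eqref{eq:littleo}.

Finally, let $\eta=h^{1/2}$ and $\chi=(1-\dist(\cdot,\partial D)/\eta)^+$. For $\phi\in E$ we have $(1-\chi)\phi\in E_0$. By \eqref{eq:layer}, $\norm{\chi\phi}_H\leq C\eta^{1/2}\norm\phi_E$ and $\norm{\chi\phi}_E\leq C\eta^{-1/2}\norm\phi_E$. Testing \eqref{eq:Z} with $\chi\phi$ gives
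\[
\mn{\delta_hZ}_{E^*}\leq C\eta^{1/2}\mn{\delta_hx-\delta_hY}_H+C\eta^{-1/2}Nh\leq CNh^{3/4}.
\]
The last assertion follows from \eqref{eq:incr}, the bound $\mn{\delta_h\lambda}_{V^*}\leq Ch^{1/2}$, and the Lipschitz continuity of $w$.
\end{proof}

\begin{theorem}\label{thm:occupation}
Under Assumptions~\ref{ass:mech}, \ref{ass:heat} and~\ref{ass:noise}, every heat process satisfies
\[
E_w(\ell(t))=E_p(\ell(t))\qquad\text{for }dt\otimes\Pp\text{-almost every }(t,\omega).
\]
In particular, every relaxed solution is a two-state solution.
\end{theorem}

\begin{proof}
Fix $T$ and one of the closed sets $\mathcal S$ of Proposition~\ref{prop:cones}. The function
\[
F_h=\min\{1,\ h^{-1/2}\dist(\cdot,\mathcal S)\}
\]
vanishes on $\mathcal S$ and has Lipschitz constant $h^{-1/2}$. By continuity of translations in $L^1$,
\[
\E\int_0^{T-h}1_{\mathcal S}(\ell(t))\,F_h(\ell(t+h))\,dt\leq\E\int_0^{T-h}\abs{\delta_h1_{\mathcal S}(\ell)}\,dt\longrightarrow0 .
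\]
Write $\Sigma(t)=\Sigma(t,x(t),u(t))$. By \eqref{eq:littleo} and the form of $\lambda$, we have $\mn{\delta_h\ell-\Sigma\,\delta_hW}_{V^*}=o(h^{1/2})$. We may therefore replace $\ell(t+h)$ by $\ell(t)+\Sigma(t)\delta_hW(t)$ on the left. Given $\mathcal F_t$, the variable $h^{-1/2}\Sigma(t)\delta_hW(t)$ has the centered Gaussian law $\mu_t$ with covariance $\Sigma(t)\Sigma(t)^*$. Consequently,
\begin{equation}\label{eq:occ}
\E\int_0^{T-h}1_{\mathcal S}(\ell(t))\int_{V^*}F_h\bigl(\ell(t)+h^{1/2}\xi\bigr)\,\mu_t(d\xi)\,dt\longrightarrow0 .
\end{equation}

Fix $(t,\omega)$ with $\ell(t)\in\mathcal S$. Let $\mathcal K=\mathcal K_{\ell(t)}$, with its measure $m$. The set $\mathcal S-\ell(t)$ lies in the complement of $\mathcal K$, which is invariant under dilations. Hence, for every $h$, the inner integral in \eqref{eq:occ} is at least
\begin{equation}\label{eq:lower}
\int_{V^*}\min\{1,\dist(\xi,V^*\setminus\mathcal K)\}\,\mu_t(d\xi).
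\end{equation}
By Assumption~\ref{ass:noise}, $\gamma^*m$ vanishes on every $v\in V$ that is annihilated by the subspace $\Sigma(t)H_0+\{a(v_0,\cdot):v_0\in V_0\}$. By the Hahn--Banach theorem, $\gamma^*m$ lies in the closure of this subspace. Therefore $\Sigma(t)H_0$ meets the open set $\mathcal K$. The support of $\mu_t$ is the closure of $\Sigma(t)H_0$, so \eqref{eq:lower} is positive.

The integrand of \eqref{eq:occ} thus has a positive lower limit wherever $\ell(t)\in\mathcal S$. By Fatou's lemma, the set of such $(t,\omega)$ with $t<T$ is null. Take the union over the countably many $\mathcal S$ and over $T\in\mathbb N$.
\end{proof}

\subsection{Approximation and compactness}

We approximate by updating the contact set at discrete times. For $0<h\leq1$, fix a Borel map $\pi_h:V^*\to V^*$ with countable range and $\norm{\pi_h\ell-\ell}\leq h$. Let $I_i=(ih,(i+1)h]$. Given a heat process, put
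\[
\widehat\ell=0\ \text{ on }I_0,\qquad\qquad
\widehat\ell=\pi_h\Bigl(\frac1h\int_{I_{i-1}}\ell\,ds\Bigr)\ \text{ on }I_i,\quad i\geq1 .
\]
For $h=0$ put $\widehat\ell=\ell$. An \emph{$h$-solution} is a heat process that satisfies (a)--(c) with $\widehat\ell$ in place of $\ell$ as the argument of $w$, $p$, $E_w$ and $E_p$. Thus the $0$-solutions are the relaxed solutions.

\begin{lemma}\label{lem:scheme}
For every $x_0\in H$ and $0<h\leq1$ there is an $h$-solution.
\end{lemma}

\begin{proof}
We proceed interval by interval. On $I_i$, the load $\widehat\ell$ takes countably many values, each on an event in $\mathcal F_{ih}$. It suffices to treat one value and paste the results. Put $L=E_w(\widehat\ell)$ and $\widehat p=p(\widehat\ell)$.

In the isothermal case, use (S1) in the triple $L\subset H\subset L^*$ to solve
\begin{equation}\label{eq:step}
d(x,\phi)+(\nabla x,\nabla\phi)\,dt=(f,\phi)\,dt+(\phi,g\,dW),\qquad\phi\in L .
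\end{equation}
Here $f$ and $g$ are evaluated at $(t,x,U(\lambda+Bx))$, so they are Lipschitz in $x\in H$. The increments of $Z$ on $I_i$ lie in $L^\perp\subset E_0^\perp$. Since $\psi w(\widehat\ell)$ takes values in $L$, the density statement of Section~\ref{sec:tools} gives $\tpair q{1_{I_i}\psi w(\widehat\ell)}=0$. Summing over $i$ proves (a).

In the resistive case, the Lax--Milgram lemma on $L^\perp$ gives, for each $x\in E$, a unique $q\in L^\perp$ with $x-\Res(q+\beta\widehat p)\in L$. The map $x\mapsto q$ is bounded and affine. It is monotone, because
\[
\pair{q_1-q_2}{x_1-x_2}=\pair{q_1-q_2}{\Res(q_1-q_2)}\geq0 .
\]
Add $\pair q\phi\,dt$ to the left side of \eqref{eq:step}, let $\phi$ range over $E$, and apply (S1). Then (a) holds by construction.

In both cases $x-y\in L\subset E_p(\widehat\ell)$, which is (b). Multiplication by $\psi$ preserves $L$. It\^o's formula, polarized and applied to $(x,\psi x)$, therefore gives (c) with equality. The energy estimate on $I_i$ depends on the value of $\widehat\ell$ only through $\norm{\widehat p}\leq C(1+\|\widehat\ell\|)$. So the pasted process has the integrability required in Definition~\ref{def:heat}.
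\end{proof}

In the next two statements the noise coefficients are $(\sigma g,\sigma G)$, with an amplitude $\sigma\in[0,1]$. For an $h$-solution, let
\[
\Xi_T=\norm x_{L^\infty(H)}^2+\norm x_{L^2(E)}^2+\norm x_{H^{2/5}(H)}^2+\norm Z_{H^{2/3}(E^*)}^2+\|\widehat\ell\|_{H^{2/5}(V^*)}^2+\norm q_{L^2(E^*)}^2 .
\]
All norms are taken over $(0,T)$, and the last term is omitted in the isothermal case.

\begin{lemma}\label{lem:apriori}
There is $C_T$, independent of $h,\sigma\in[0,1]$, such that every $h$-solution satisfies
\[
\E\,\Xi_T\leq C_T(1+\E\norm{x_0}_H^2),\qquad
\E\int_0^T\|\widehat\ell-\ell\|_{V^*}^2dt\leq C_T(1+\E\norm{x_0}_H^2)\,h .
\]
\end{lemma}

\begin{proof}
Let $\psi$ approximate $1_{[0,t]}$ in (c). For almost every $(t,\omega)$ we obtain
\begin{equation}\label{eq:energy}
\begin{aligned}
&\norm{x(t)}_H^2+2\int_0^t\bigl(\norm{\nabla x}_{L^2}^2+\pair qy\bigr)ds\\
&\qquad\leq\norm{x_0}_H^2+\int_0^t\bigl(2(f,x)+\norm{\sigma g}_{\mathcal L_2}^2\bigr)ds+2\int_0^t(x,\sigma g\,dW).
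\end{aligned}
\end{equation}
In the resistive case, $\pair qy\geq\frac12c_\Res\norm q^2-C(1+\|\widehat\ell\|^2)$. Also $\int_0^t\|\widehat\ell\|^2ds\leq C_T+2\int_0^t\norm\ell^2ds$. The Burkholder--Davis--Gundy and Gronwall inequalities now bound the first two terms and the last term of $\E\,\Xi_T$. The third and fourth terms are bounded by \eqref{eq:Z} and \eqref{eq:incr}.

Let $\omega(r)=\E\int_0^{T+1}\norm{\delta_r\ell}^2dt$, and let $C$ denote constants of the form $C_T(1+\E\norm{x_0}_H^2)$. By \eqref{eq:incr} on a longer interval, $\omega(r)\leq Cr$ for $r\leq T+2$. This settles the case $h=0$. For $h>0$, Jensen's inequality gives
\[
\E\int_0^{T+1}\|\widehat\ell-\ell\|^2dt\leq Ch+\frac2h\int_0^{2h}\omega(r)\,dr\leq Ch .
\]
Hence $\E\int\|\delta_r\widehat\ell\|^2dt\leq Cr$ for $r\geq h$. For $r<h$, since $\widehat\ell$ is a step function, this integral is at most $r/h$ times the corresponding integral for $r=h$. The bound $Cr$ therefore holds for all $r$, and it controls the $H^{2/5}$ norm.
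\end{proof}

\begin{proposition}\label{prop:compact}
Let $x_n$ be $h_n$-solutions with amplitudes $\sigma_n$, where $h_n\to0$ and $\sigma_n\to\sigma$. Suppose that the initial values $x_{0,n}$ are bounded in $L^2(\Omega;H)$ and tight in $H$. Then a subsequence of $(x_{0,n},x_n)$ converges in law in $H\times L^2_{\rm loc}([0,\infty);H)$ to $(x_0,x)$, where $x$ is a relaxed solution with amplitude $\sigma$ and initial value $x_0$.
\end{proposition}

\begin{proof}
We use the compactness method of \cite{FG}. By Lemma~\ref{lem:apriori} and the compact embedding of Section~\ref{sec:tools}, the laws of
\[
\bigl(x_{0,n},\,x_n,\,\widehat\ell_n,\,W_n,\,(\Xi_{n,T})_{T\in\mathbb N}\bigr)
\]
are tight in $H\times L^2_{\rm loc}(H)\times L^2_{\rm loc}(V^*)\times C([0,\infty);H_3)\times\R^{\mathbb N}$. By Skorokhod's theorem, we may assume that a subsequence converges almost surely. The property of being an $h_n$-solution is preserved, because it depends only on the joint law of $(x_{0,n},x_n,W_n)$. Independence of future increments from the past passes to the limit. So $W$ is a $Q$-Wiener process for the augmented filtration generated by $(x_0,x,W)$, and $x$ has a predictable version. Fatou's lemma gives the integrability in Definition~\ref{def:heat}.

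The coefficients converge in $L^2(0,T)$ by their Lipschitz continuity. By (S2), after a further extraction, $Y_n\to Y$ in $L^2_{\rm loc}(H)$ almost surely. The numbers $\Xi_{n,T}$ converge, so they are bounded for almost every $\omega$. The limit of $\widehat\ell_n$ is $\ell$, by Lemma~\ref{lem:apriori}. Put $w_n=w(\widehat\ell_n)$ and $p_n=p(\widehat\ell_n)$. Almost surely, on each interval $(0,T)$,
\begin{gather*}
x_n\rightharpoonup x\ \text{ in }L^2(E),\qquad Z_n\rightharpoonup Z\ \text{ in }H^{2/3}(E^*),\\
p_n\to p\ \text{ in }L^2(E^*),\qquad w_n\to w\ \text{ in }H^{1/3}(E).
\end{gather*}
The last convergence follows by interpolation between $L^2(E)$ and $H^{2/5}(E)$. In the resistive case we also have $q_n\rightharpoonup q$ in $L^2(E^*)$ and $y_n\rightharpoonup y$ in $L^2(E)$. In particular $Z$ takes values in $E_0^\perp$, so $x$ is a heat process.

For (a), pass to the limit in $\tpair{q_n}{\psi w_n}=0$. In the resistive case, we also have $\pair{q_n}{\phi^+\wedge w_n}=0$ for each $\phi\in E$, and $\phi^+\wedge w_n\to\phi^+\wedge w$ in $L^2(E)$. Thus $\pair q{\phi^+\wedge w}=0$ for almost every $t$. Let $\phi$ range over a countable dense set and apply Lemma~\ref{lem:ideal}(i). This gives $q(t)\in E_w(\ell(t))^\perp$.

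For (b), pass to the limit in $\int\pair{p_n}{\psi(x_n-y_n)}dt=0$ for $\psi\in\mathcal T$. It follows that the signed measure $(x(t)-y(t))\,p(t)$ vanishes for almost every $t$.

For (c), the terms $\iint\psi\abs{\nabla x_n}^2$ and $\int\psi\pair{q_n}{\Res q_n}dt$ are weakly lower semicontinuous, and they enter the inequality with the favorable sign. The other Lebesgue integrals converge. The integrand of the stochastic integral converges in $L^2(0,T)$, since $x_n$ converges in $L^2(H)$ and is bounded in $L^\infty(H)$. So (S2) applies to it.
\end{proof}

\subsection{Existence, stationary solutions and the zero-noise limit}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:mech}, \ref{ass:heat} and~\ref{ass:noise}, problem \eqref{eq:system}--\eqref{eq:two} has a two-state solution on $[0,\infty)$ for every $x_0\in H$. In the resistive case, every two-state solution has continuous paths in $H$ and satisfies the energy identity
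\[
\mathcal E(\psi)=\int_0^\infty\pair q{\psi y}\,dt\qquad\text{almost surely, for every }\psi\in\mathcal T .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:scheme} and Proposition~\ref{prop:compact}, with $h_n=1/n$ and $\sigma_n=1$, give a relaxed solution. By Theorem~\ref{thm:occupation}, it is a two-state solution.

In the resistive case, Lemma~\ref{lem:apriori} gives $q\in L^2(\Omega\times(0,T);E^*)$. By (S1), the paths are continuous and $\mathcal E(\psi)=\int\pair q{\psi x}dt$. For almost every $t$ we have $\psi(x-y)\in E_w(\ell)$ and $q\in E_w(\ell)^\perp$. Hence $\pair q{\psi x}=\pair q{\psi y}$.
\end{proof}

\begin{remark}\label{rem:iso}
In the resistive case the flux is a function of time, and (a) and (b$'$) determine it from $x(t)$ and $\ell(t)$, as in the proof of Lemma~\ref{lem:scheme}. In the isothermal case the flux is only known to be a distribution in time, and we obtain only the inequality (c). There we do not exclude additional dissipation on a subset of $\{w=0\}$ whose time sections are polar for almost every $t$.
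\end{remark}

Barber's paradox was first stated for steady states. Their stochastic counterpart is a stationary solution.

\begin{theorem}\label{thm:stationary}
Let Assumptions~\ref{ass:mech}, \ref{ass:heat} and~\ref{ass:noise} hold. Suppose that $f$, $g$ and $\lambda_0$ do not depend on $t$, that $G=0$ and $\beta=0$, and that for some $c_1,c_2>0$,
\begin{equation}\label{eq:diss}
2(f(x,u),x)+\norm{g(x,u)}_{\mathcal L_2}^2\leq c_1-c_2\norm x_H^2\qquad\text{whenever }u=U(\lambda_0+Bx).
\end{equation}
Then there is a two-state solution whose law is invariant under time shifts.
\end{theorem}

\begin{proof}
Let $x$ be a solution with $x_0=0$. Since $\beta=0$, we have $\pair qy\geq0$. Taking expectations in \eqref{eq:energy} and using \eqref{eq:diss} gives $\E\int_0^n\norm x_E^2dt\leq Cn$.

For almost every $s$, the process $x(s+\cdot)$ is a relaxed solution with initial value $x(s)$ and Wiener process $W(s+\cdot)-W(s)$. To obtain (a) and (c), multiply the test functions by smooth approximations of $1_{(s,\infty)}$, and take $s$ to be a Lebesgue point of $x:(0,\infty)\to L^2(\Omega;H)$.

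Now choose $s$ uniformly in $(0,n)$, independently of everything else. This gives relaxed solutions $x_n$ with $\E\norm{x_n(0)}_E^2\leq C$, so their initial values are tight in $H$. By Proposition~\ref{prop:compact}, a subsequence converges in law to a relaxed solution. The laws of $x_n$ and $x_n(t+\cdot)$ differ by at most $2t/n$ in total variation, so the limit is stationary. It is a two-state solution by Theorem~\ref{thm:occupation}.
\end{proof}

\begin{corollary}\label{cor:limit}
Under the assumptions of Theorem~\ref{thm:main}, let $x^\sigma$, $0<\sigma\leq1$, be two-state solutions with noise coefficients $(\sigma g,\sigma G)$ and a common initial value $x_0\in H$. As $\sigma\to0$, every sequence of their laws has a subsequence that converges weakly on $L^2_{\rm loc}([0,\infty);H)$. Every limit is concentrated on relaxed solutions of the noiseless problem.
\end{corollary}

\begin{proof}
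Apply Proposition~\ref{prop:compact} with $h_n=0$ and $\sigma_n\to0$. Without noise, (a)--(c) are pathwise conditions, and it suffices to check them on a countable dense family of test functions.
\end{proof}

\section{An application to a heated disc in a rigid ring}\label{sec:disc}

We now show that the noise in Theorems~\ref{thm:main} and~\ref{thm:stationary} cannot be omitted. The heuristic argument of the introduction is not enough for this, because contact might occur on small or moving patches. We must exclude all such patterns.

\subsection{Geometry and thermoelastic response}

Let $D$ be the unit disc, $\Gamma_C=\partial D$ and $\nu(z)=z$. Take $k=0$, $j_\nu=0$, $\lambda=0$ and $\beta=0$. Let $\mathbb C\varepsilon=\mu_1(\operatorname{tr}\varepsilon)I+2\mu_2\varepsilon$ with $\mu_1,\mu_2>0$, and normalize the temperature so that $\alpha_T=\mu_1+\mu_2$. We remove rigid motions by setting
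\[
V=\Bigl\{v\in H^1(D;\R^2):\int_Dv\,dz=0,\ \int_D\curl v\,dz=0\Bigr\}.
\]
Korn's inequality holds on $V$. The field $\phi\nu$ has zero mean curl, and its mean can be removed by a bump supported in $D$. This defines $\Lift$, so Assumption~\ref{ass:mech} holds.

Identify $E_0^\perp$ with $H^{-1/2}(\partial D)$. For $m$ in this space, let $v^m\in V$ solve $a(v^m,\cdot)=\gamma^*m$, and define the compliance $\Cp m=v^m_\nu$. It is symmetric and coercive, and it commutes with rotations. On $\partial D$ it is therefore a Fourier multiplier with a positive symbol. We take
\[
\Res=\kappa\Cp,\qquad\kappa\geq0 .
\]
The value $\kappa=0$ is the isothermal ring. The values $\kappa>0$ give a model resistive foundation, which imitates the proportionality of thermal resistance and elastic compliance for half-spaces \cite{Barber03}.

In this section a subscript $n\in\mathbb Z$ denotes an angular Fourier coefficient. Define $P\in\mathcal L(H,H^{1/2}(\partial D))$ by
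\[
(Px)_n=\int_0^1x_n(r)\,r^{\abs n+1}\,dr .
\]

\begin{lemma}\label{lem:disc}
For the load $\ell=Bx$ we have $w=g_c-Px+\Cp p$ on $\partial D$. Assumption~\ref{ass:noise} holds if every $g(t,x,u)$ has dense range in $H$.
\end{lemma}

\begin{proof}
Let $u^x\in V$ solve $a(u^x,\cdot)=Bx$. We claim that $u^x_\nu=Px$ on $\partial D$. In complex notation, let $x=\operatorname{Re}(cz^n)$ with $n\geq0$, where $c$ is real if $n=0$. The field $cz^{n+1}/(2n+2)$ lies in $V$ and has strain $xI/2$, so it equals $u^x$. Its normal trace is $x/(2n+2)=Px$. If $x=\Delta\zeta$ with $\zeta\in C_c^\infty(D)$, then $u^x$ is a multiple of $\nabla\zeta$, and both sides vanish. These two families span a dense subspace of $H$, which proves the claim.

Testing \eqref{eq:vhvi} with $u\pm(v-\Lift v_\nu)$ gives $a(u,\cdot)=Bx-\gamma^*p$. Thus $u=u^x-v^p$, and the formula for $w$ follows. Every element of $V_1$ has the form $v^m$, and $\pair{Bx}{v^m}=\pair m{Px}$. Since $P$ has dense range, the second assertion follows.
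\end{proof}

\subsection{Nonexistence without noise}

Fix $\rho\geq0$, $T>0$ and $f_1\in C_c^\infty((0,\infty)\times\overline D)$. Consider the data
\begin{equation}\label{eq:data}
x_0=c_0-\tfrac14\abs z^2,\qquad g_c=Px_0,\qquad f=1+\rho(x_0-x)+\vartheta f_1 .
\end{equation}
Here $g_c$ is a constant. We choose $c_0$ so large that $x_0>\frac\kappa2\Cp1$ on $\partial D$. Initially the disc just fills the ring and is warmer than the ring.

\begin{theorem}\label{thm:disc}
Consider the disc with the data \eqref{eq:data} and $g=0$.
\begin{enumerate}[label=(\roman*)]
\item For all sufficiently small $\abs\vartheta$ and all $0<T'\leq T$, there is exactly one relaxed solution $\bar x$ on $[0,T']$. It has $w=0$, $p=0$ and $\bar x>y$ on the whole of $\partial D$. In particular, there is no two-state solution on $[0,T']$.
\item For $\vartheta=0$, the only time-independent relaxed solution, with any initial value, is $x_0$. In particular, there is no time-independent two-state solution.
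\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a solution with imperfect contact.} Let $\zeta$ solve
\[
\partial_t\Delta\zeta=\Delta^2\zeta-\rho\Delta\zeta+f_1\ \text{ in }D,\qquad\zeta=\partial_\nu\zeta=0\ \text{ on }\partial D,\qquad\zeta(0)=0 .
\]
This is the linear Stokes system, written for the stream function. Its solution is smooth on $[0,T]\times\overline D$, because $f_1$ is smooth and vanishes near $t=0$; see \cite{Temam}. Put $\bar x=x_0+\vartheta\Delta\zeta$ and $\bar q=-\partial_\nu\bar x$. Then $\bar x$ solves the heat equation with source $f$. Since $P\Delta\zeta=0$, we have $P\bar x=g_c$. So the free thermal displacement is the equilibrium, and gap and pressure vanish on $\partial D$. For $\vartheta=0$ we have $\bar q=1/2$. Hence, for small $\abs\vartheta$,
\begin{equation}\label{eq:signs}
\bar q>0\quad\text{and}\quad\bar x-\kappa\Cp\bar q>0\qquad\text{on }[0,T]\times\partial D .
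\end{equation}
Here $E_w=E_0$ and $E_p=E$, so (a) and (b) hold. By \eqref{eq:signs}, condition (c) holds and (b$'$) fails.

\emph{Step 2: a representation formula.} Let $x$ be any relaxed solution on $[0,T']$, with gap $w$, pressure $p$ and flux $q$. Put $v=x-\bar x$ and $b=Pv$. By Lemma~\ref{lem:disc},
\begin{equation}\label{eq:b}
b=\Cp p-w\qquad\text{on }\partial D .
\end{equation}
Extend $v,b,p,w$ by zero to $t<0$. Then $v$ is bounded and weakly continuous in $H$. It solves $\partial_tv=\Delta v-\rho v$ in $(-\infty,T')\times D$, so it is smooth there.

For $0<r\leq1$, let $b^r=P(1_{\{\abs z<r\}}v)$. Fix $n$ and put $N=\abs n+1$. Then $\partial_rb_n^r=r^Nv_n$. Integrating the equation for $v_n$ against $r^N$ gives
\[
(\partial_t+\rho)b_n^r=r^N\partial_rv_n-\abs nr^{N-1}v_n=\partial_r^2b_n^r-\frac{2N-1}r\,\partial_rb_n^r .
\]
The function $\Psi(t,r)=r^{-N}b_n^r(t)$ therefore solves
\[
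\partial_t\Psi=\partial_r^2\Psi+r^{-1}\partial_r\Psi-(\rho+N^2r^{-2})\Psi .
\]
It is bounded, by the Cauchy--Schwarz inequality, and it is continuous up to $r=1$.

Let $X$ be an auxiliary planar Brownian motion with generator $\Delta$, started at radius $r<1$. Let $\tau$ be its exit time from $D$, and put $\Theta=\int_0^\tau\abs{X_s}^{-2}ds$. Since $X$ avoids the origin, the Feynman--Kac formula gives $\Psi(t,r)=\mathbf E[e^{-\rho\tau-N^2\Theta}b_n(t-\tau)]$. Equivalently,
\begin{equation}\label{eq:FK}
b^r(t)=\mathbf E\bigl[\mathsf K\,b(t-\tau)\bigr],
\end{equation}
where $\mathsf K$ is the random Fourier multiplier with symbol
\[
\bigl(re^{-\rho\tau-\Theta}\bigr)\cdot\bigl(re^{-2\Theta}\bigr)^{\abs n}\cdot e^{-n^2\Theta}\ \in(0,1).
\]
The three factors are a positive constant, the symbol of a Poisson kernel, and the symbol of a heat kernel. Hence $\mathsf K$ preserves positivity. Since $v\in L^2(0,T';E)$, continuity of the traces on concentric circles gives
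\begin{equation}\label{eq:trace}
\frac{b-b^r}{1-r}\longrightarrow v|_{\partial D}\quad\text{in }L^2(0,T';H^{1/2}(\partial D))\qquad\text{as }r\uparrow1 .
\end{equation}

\emph{Step 3: two inequalities.} Let $\chi\geq0$ be smooth and nonincreasing on $[0,\infty)$, with support in $[0,T')$. Let $e$ be a complex square-integrable function that vanishes for $t<0$. For $\tau\geq0$ we have $\int\chi(t)\abs{e(t-\tau)}^2dt\leq\int\chi\abs e^2dt$. Consequently,
\begin{equation}\label{eq:causal}
\operatorname{Re}\int\chi(t)\,\overline{e(t)}\,\bigl(e(t)-c\,e(t-\tau)\bigr)\,dt\geq0\qquad(0\leq c\leq1).
\end{equation}
By \eqref{eq:b}, \eqref{eq:FK} and $\pair pw=0$,
\[
\int\chi\pair p{b-b^r}dt
=\mathbf E\int\chi\pair{p(t)}{\Cp p(t)-\mathsf K\Cp p(t-\tau)}dt
+\mathbf E\int\chi\pair{p(t)}{\mathsf Kw(t-\tau)}dt .
\]
The first term is nonnegative, by \eqref{eq:causal} applied to each $p_n$. The second is nonnegative because $p\geq0$, $w\geq0$ and $\mathsf K$ preserves positivity. With \eqref{eq:trace} we obtain
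\begin{equation}\label{eq:first}
\int\chi\pair pv\,dt\geq0 .
\end{equation}

In the same way, \eqref{eq:causal} with $e=b_n$ gives $\operatorname{Re}\int\chi\,\overline{b_n}\,v_n(t,1)\,dt\geq0$. Test \eqref{eq:Z}, for $x$ and for $\bar x$, with the harmonic polynomials of degree $\abs n$. This shows that $b_n\in H^{2/3}(0,T')$, that $b_n(0)=0$, and that
\[
(q-\bar q)_n=-\partial_tb_n-\rho b_n-\abs n\,v_n(\cdot,1).
\]
By smooth approximation in $H^{2/3}$, the real part of the pairing of $\partial_tb_n$ with $\chi\overline{b_n}$ equals $-\frac12\int\chi'\abs{b_n}^2dt\geq0$. The Fourier series of $b$ converges in $H^{1/3}(0,T';H^{1/2}(\partial D))$, because $v\in H^{1/3}(0,T';H)$. Summing over $n$, we obtain
\begin{equation}\label{eq:second}
\tpair{q-\bar q}{\chi b}\leq0 .
\end{equation}

\emph{Step 4: uniqueness.} Condition (a) and \eqref{eq:signs} give
\begin{equation}\label{eq:third}
\tpair{q-\bar q}{\chi w}=-\int\!\!\int_{\partial D}\chi\,\bar q\,w\,d\Gamma\,dt\leq0 .
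\end{equation}
Condition (b) gives $\pair p{x-y}=0$. By the symmetry of $\Cp$ and \eqref{eq:b}, this implies
\[
0=\int\chi\pair p{\bar x-\kappa\Cp\bar q}\,dt+\int\chi\pair pv\,dt-\kappa\,\tpair{q-\bar q}{\chi(b+w)} .
\]
By \eqref{eq:signs} and \eqref{eq:first}--\eqref{eq:third}, all three contributions are nonnegative. So the first one vanishes. Since $\chi$ is arbitrary, $p=0$. Then $b=-w$, and \eqref{eq:second}--\eqref{eq:third} give $\iint\chi\bar qw\leq0$. Hence $w=b=0$ on $\partial D$. By \eqref{eq:FK}, $b^r=0$ for every $r$, so $v=0$. This proves (i).

\emph{Step 5: steady states.} For (ii), let $x$ be time independent and put $v=x-x_0$. Extend all functions as constants to $t\in\R$. Then \eqref{eq:b}--\eqref{eq:trace} remain valid. Inequality \eqref{eq:causal} is replaced by $(1-c)\abs e^2\geq0$, and $\partial_tb_n=0$. Steps~3 and~4 then apply unchanged and give $v=0$.
\end{proof}

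The uniqueness proof did not use condition (c). Nonexistence therefore persists if the energy inequality is dropped from the definition.

\begin{corollary}\label{cor:disc}
In the setting of Theorem~\ref{thm:disc}, add the thermal noise $\sigma g_0\,dW$, where $\sigma>0$ and $g_0\in\mathcal L_2(H_0,H)$ has dense range. Then a global two-state solution $x^\sigma$ exists. For small $\abs\vartheta$, any such solutions converge to $\bar x$ in probability in $L^2(0,T;H)$ as $\sigma\to0$. If $\rho>0$ and $\vartheta=0$, there is also a stationary two-state solution for every $\sigma>0$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:disc} verifies Assumption~\ref{ass:noise}, so Theorem~\ref{thm:main} applies. By Corollary~\ref{cor:limit} and Theorem~\ref{thm:disc}(i), every limit law on $[0,T]$ is the point mass at $\bar x$. For $\rho>0$ and $\vartheta=0$, condition \eqref{eq:diss} holds and Theorem~\ref{thm:stationary} applies.
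\end{proof}

\section{Conclusions}\label{sec:concl}

Under the assumptions of Section~\ref{sec:model}, the classical two-state law of thermoelastic contact has global martingale solutions for every positive amplitude of a nondegenerate noise. Without noise it can fail to have even a local solution. Two facts account for the difference. The loads that permit imperfect contact form countably many closed sets, each of which misses an open cone at each of its points. A boundary heat flux of finite energy is too slow to keep the load out of these cones. In the disc, small smooth perturbations of the heat source do not restore existence, and Barber's third state appears as the zero-noise limit of two-state evolutions.

Three questions are left open: uniqueness in law of two-state solutions, the energy identity for an isothermal foundation, and the extension to normal-compliance laws that are not Lipschitz.

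\end{document}
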